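\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,float,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{center}
\Large The minimax cost of realigning an ordinal scale\\ in high-dimensional transfer learning
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sparse regression coefficient can be transferred between unaligned ordinal scales, but the target thresholds must be estimated anew. We determine the cost of this step when the target covariate distribution is unknown. Consider $n$ source observations with standard Gaussian covariates, $m\le n$ target observations from a proportional-odds model with $K$ categories, and a shared $s_1$-sparse coefficient in dimension $p$. Up to logarithmic factors, the minimax squared error for the thresholds is
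\[
\inf_{d=0,1,2,\ldots}\Big\{\frac{(1\vee p/n)^d}{m}+\Big(1\wedge\frac{s_1}{m}\Big)\Big(\frac{s_1}{n}\Big)^{Kd+1}\Big\}.
\]
Away from the phase boundaries, the upper and lower bounds agree up to constants. The rate has infinitely many phases, and its exponent depends on $K$: a finer scale can be polynomially easier to realign. The result identifies when the bound of Fu and Yang (2026) can be improved for the thresholds, and by how much. Both the estimator and the least favorable distributions come from Hermite--Pad\'e approximation of exponentials.
\end{abstract}

\section{Introduction}

In high-dimensional transfer learning, a large source sample supplies most of the information about a regression coefficient, and a small target sample supplies the rest. Minimax rates for the coefficient are known for linear models \citep{li2022} and generalized linear models \citep{tian2023,li2024}. \citet{fu2026} extended this theory to ordinal responses recorded on different scales in the two domains. Their model has a component that cannot be transferred even when the two coefficients coincide, namely the target threshold vector $\tau$. For a binary target, estimating $\tau$ amounts to recalibrating the intercept of a risk score in a new population.

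Suppose that the coefficient is shared and $s_1$-sparse, and that the source and target sample sizes are $n\ge m$. The results of \citet[Theorems 3.4 and 3.5 and their proofs]{fu2026} place the minimax squared error for $\tau$ between the orders
\begin{equation}\label{eq:known}
\frac1m\qquad\text{and}\qquad\frac1m+\frac{s_1\log p}{n}.
\end{equation}
They prove that the second order is optimal for the coefficient and thresholds together, and they interpret the first as the cost of the thresholds. This leaves open how much of the coefficient error must pass to $\tau$.

Several literatures study low-dimensional parameters of high-dimensional regressions. With one sample and an unknown design, a single coefficient has the rate $n^{-1/2}+s_1\log p/n$ \citep{cai2017}, and \citet{xie2026} treat general linear functionals. These lower bounds assume that $s_1$ is polynomially smaller than $\sqrt p$. \citet{bradic2019} consider approximate sparsity, and \citet{vadlamani2026} consider a target mean in a transfer problem. With a known design, the rate for the signal strength has one elbow, at $s_1\approx\sqrt p$ \citep{verzelen2018}. \citet{chen2024} obtain root-$n$ estimators in Gaussian-design generalized linear models when $p\asymp n$. Higher-order bias corrections are developed by \citet{robins2015}, \citet{mackey2018}, \citet{koltchinskii2023} and \citet{bonhomme2024}. To our knowledge, no earlier result closes the gap in \eqref{eq:known} or gives a minimax exponent for this model that depends on the number of categories.

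We close the gap for a standard Gaussian source design and an unknown sub-Gaussian target design. There are three contributions.\\
\textbf{A lower bound}: For every $d\ge0$, we construct two target models with different thresholds whose covariate moments agree up to order $d$ within each response category. We bound the distance between them although the source sample is informative about the direction in which they differ. The argument does not require $s_1\le\sqrt p$.\\
\textbf{A matching estimator}: We use estimating equations of degree $d$ in the error of the linear predictor. With $K$ categories, their bias vanishes to order $Kd+1$, whereas a Taylor correction of the same degree gives order $d+1$.\\
\textbf{Consequences}: We identify the regions in which each end of \eqref{eq:known} is correct and the infinitely many phases between them. We also obtain the separation rate for testing whether two scales are aligned.

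Section \ref{sec:form} gives the model and the estimator. Section \ref{sec:main} states the results, Section \ref{sec:ill} illustrates them, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Problem Formulation}\label{sec:form}

\subsection{Preliminaries}
We write $[K]=\{1,\ldots,K\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The symbols $\wedge,\vee$ denote minimum and maximum, and $Z$ is a standard normal variable. Positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the quantities declared fixed below.

\subsection{Cumulative-Link Models with Unaligned Thresholds}
We observe $n$ source pairs and $m$ target pairs, all independent, with
\[
\Pp(Y^s\le j\mid X^{s})=F_s(\tau^s_j-\beta_s^\top X^{s}),\qquad
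\Pp(Y\le j\mid X)=F(\tau_j-\beta_t^\top X).
\]
Here $Y^s\in[K_s]$ and $Y\in[K]$ for fixed $K_s,K\ge2$, and the covariates lie in $\R^p$ with $p\ge3$. With $\tau_0=-\infty$ and $\tau_K=\infty$, the target class probabilities at linear predictor $\eta$ are
\[
\pi_y(\eta;\tau)=F(\tau_y-\eta)-F(\tau_{y-1}-\eta),\qquad y\in[K].
\]
For fixed $T,g>0$, let $\mathcal T_K=\{\tau\in[-T,T]^{K-1}:\tau_{j+1}-\tau_j\ge g\}$. We assume that $\mathcal T_K$ and $\mathcal T_{K_s}$ have nonempty interior. The target link is logistic, $F(z)=(1+e^{-z})^{-1}$.

\subsection{Estimation Procedure}
For an integer $d\ge0$, put
\[
N=Kd+1,\qquad M=K(d+1),\qquad\text{so that }M-N=K-1.
\]
The next lemma underlies both the upper and the lower bound. Part (i) restates the classical fact that exponentials form a perfect system \citep{hermite1873,mahler1968}.

\begin{lemma}[Hermite--Pad\'e Forms of the Class Probabilities]\label{lem:HP}
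Let $a\in\R$ and $\tau\in\mathcal T_K$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $0\le l<M$, there are unique polynomials $P_{l,1},\ldots,P_{l,K}$ of degree at most $d$ such that
\[
\Lambda_l(w):=\sum_yP_{l,y}(w)\pi_y(a+w;\tau)=w^l+O(w^M),\qquad w\to0.
\]
These $M$ tuples form a basis of all $K$-tuples of polynomials of degree at most $d$, and they are continuous in $(a,\tau)$.
\item The square matrix $J$ with rows $\sum_yP_{l,y}(0)\nabla_\tau\pi_y(a;\tau)^\top$, $N\le l<M$, is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}See Supplement \ref{app:HP}.\end{proof}

Define the $\R^{K-1}$-valued polynomials
\[
\psi_y(w;a,\tau)=J^{-1}\big(P_{l,y}(w)\big)_{N\le l<M}=\sum_{l=0}^d\psi_{y,l}(a,\tau)w^l .
\]
By the lemma, for every $L\ge N$ there are continuous coefficients $c_l(a,\tau)$ with
\begin{equation}\label{eq:psi}
\begin{aligned}
\sum_y\psi_y(0;a,\tau)\nabla_\tau\pi_y(a;\tau)^\top&=I_{K-1},\\
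\sum_y\psi_y(w;a,\tau)\pi_y(a+w;\tau)&=\sum_{l=N}^Lc_l(a,\tau)w^l+O(|w|^{L+1}).
\end{aligned}
\end{equation}
For $K=2$ and $d=1$, the second line expresses the identity $(1-w/2)e^w-(1+w/2)=O(w^3)$.

In Algorithm \ref{alg}, $a$ is a pilot linear predictor and $w$ is its error. Powers of $w$ are estimated by products of independent source estimates, as in \citet{koltchinskii2023}. For a fold of the source sample, $\bar\gamma$ denotes the average of $X^s\ind\{Y^s>1\}$ over that fold.

\begin{algorithm}[H]
\caption{Hermite--Pad\'e Realignment}\label{alg}
\small
\textbf{Require:} Both samples; sparsity $s_1$; integers $d\ge0$, $L\ge N$, $D\ge1$; cutoff $U$.
\begin{enumerate}[label=\arabic*:,leftmargin=1.8em,itemsep=0pt]
\item \textbf{Source step.} Form $2+LD$ source folds of equal size. From two of them, compute $\hat\gamma$ and $\hat\kappa$ as in Supplement \ref{app:source}, and put $\hat\beta=\hat\gamma/\hat\kappa$. Each other fold gives a vector $\tilde v=(\bar\gamma-\hat\gamma)/\hat\kappa$.
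\item \textbf{Selection step.} Put $a_i=\hat\beta^\top X_i$. Keep the first $\lceil m/4\rceil$ target observations with $|a_i|\le U$, and form $D+1$ folds of equal size $m'$. If there are too few, return a fixed point of $\mathcal T_K$.
\item \textbf{Initial step.} On the first target fold, minimize $|\sum_i\{\ind(Y_i\le j)-F(\vartheta_j-a_i)\}|$ over $\vartheta_j\in[-T,T]$ for each $j$. Project $\vartheta$ onto $\mathcal T_K$.
\item \textbf{Correction step.} Repeat $D$ times, each time with a new target fold and new $\tilde v_1,\ldots,\tilde v_L$: compute
\[
H=\frac1{m'}\sum_i\sum_{l=0}^d\psi_{Y_i,l}(a_i,\vartheta)\prod_{j=1}^lX_i^\top\tilde v_j-\sum_{l=N}^L\hat A_l(\tilde v_1,\ldots,\tilde v_l),
\]
and replace $\vartheta$ by the projection of $\vartheta+H$ onto $\mathcal T_K$.
\end{enumerate}
\textbf{Ensure:} $\hat\tau=\vartheta$.
\end{algorithm}

The multilinear forms $\hat A_l$, defined in Supplement \ref{app:forms}, estimate the remaining bias. They are zero when $p\le n$ or $m\lesssim s_1\log p$.

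\section{Main Results}\label{sec:main}

\subsection{Assumptions and Parameter Space}
\begin{description}
\item[A1.] The source covariates are $N(0,I_p)$. The source link is fixed and known. Its density $f_s$ is positive, and $f_s,f_s',f_s''$ are bounded and continuous.
\item[A2.] The target covariate distribution $Q$ is unknown. Its mean has norm at most $M_\mu$, it is sub-Gaussian with variance proxy $\sigma_x^2$, and its covariance has eigenvalues in $[c_\Sigma,C_\Sigma]$. The fixed constants satisfy $M_\mu>0$, $\sigma_x>1$ and $0<c_\Sigma<1<C_\Sigma$.
\item[A3.] We have $m\le n$, $1\le s_1\le p$ and $\bar s:=s_1\log p\le n^{1-\alpha}$ for a fixed $\alpha\in(0,1)$.
\end{description}
For a fixed $b_0>0$, let $\Theta(s_1,h)$ consist of all $(\beta_s,\beta_t,\tau^s,\tau,Q)$ such that $Q$ satisfies A2 and
\[
\|\beta_s\|_0\le s_1,\quad\|\beta_t-\beta_s\|_1\le h,\quad\|\beta_s\|\vee\|\beta_t\|\le b_0,\quad\tau^s\in\mathcal T_{K_s},\quad\tau\in\mathcal T_K.
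\]
The quantity of interest is
\[
\mathfrak M(h)=\inf_{\hat\tau}\sup_{\Theta(s_1,h)}\E\|\hat\tau-\tau\|^2 .
\]

\begin{remark}[Relation to the conditions of Fu and Yang]
A2 is their condition C1 for the target, and every link satisfying their C4 is allowed in A1. Our lower bounds use only parameters with $\beta_s=\beta_t$, for which their pooling condition C5 holds automatically. The lower bounds therefore apply to the class covered by their upper bounds.
\end{remark}

\subsection{Convergence Rates for the Thresholds}
For integers $d\ge0$ and real $x\ge1$, define
\[
V_d=\frac{(1\vee p/n)^d}{m},\qquad B_d(x)=\Big(1\wedge\frac xm\Big)\Big(\frac xn\Big)^{Kd+1},\qquad R(x)=\inf_{d\ge0}\{V_d+B_d(x)\}.
\]

\begin{theorem}[Threshold Estimation Bound]\label{thm:upper}
Under A1--A3, Algorithm \ref{alg} with the tuning in Supplement \ref{app:upper} satisfies
\[
\sup_{\Theta(s_1,h)}\E\|\hat\tau-\tau\|^2\le C\{R(\bar s)+h^2\}.
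\]
\end{theorem}
\begin{proof}See Supplement \ref{app:upper}.\end{proof}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Under A1--A3, for every $h\ge0$,
\[
\mathfrak M(h)\ge cR(s_1).
\]
Suppose in addition that $p\le n$, or that for a fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:sep}
\big|\log\{B_d(\bar s)/V_{d+1}\}\big|\ge\delta\log p\qquad\text{for all }d\ge0.
\end{equation}
Then $\mathfrak M(h)\ge cR(\bar s)$, and hence $\mathfrak M(h)\asymp R(\bar s)$ whenever $h^2\lesssim R(\bar s)$.
\end{theorem}
\begin{proof}See Supplement \ref{app:lower}.\end{proof}

Under A3, only degrees $d\le\lceil1/\alpha\rceil$ matter, so $R(s_1)$ and $R(\bar s)$ differ by at most a fixed power of $\log p$. When $p,s_1,m$ are powers of $n$, condition \eqref{eq:sep} excludes only finitely many hyperplanes of exponents.

\begin{corollary}[The Two Extreme Regimes]\label{cor:ends}
Assume A1--A3.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
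\item If $p\lesssim n$ or $\bar s(\bar s\wedge m)\lesssim n$, then $\mathfrak M(0)\asymp1/m$. If $p/n\to\infty$ and $s_1(s_1\wedge m)/n\to\infty$, then $m\mathfrak M(0)\to\infty$.
\item If $\bar s\ge m$ and $m\bar s\le p^{1-\delta}$, then $\mathfrak M(0)\asymp1/m+\bar s/n$. If $m\bar s/n\to\infty$, and either $\bar s=o(m)$ or $p=o(m\bar s)$, then $\mathfrak M(0)=o(\bar s/n)$.
\end{enumerate}
\end{corollary}
\begin{proof}See Supplement \ref{app:cor}.\end{proof}

\begin{remark}[Comparison with the joint estimation rate]
In the first case of (ii), the upper bound in \eqref{eq:known} cannot be improved, even by a logarithm. A single intercept is then as hard to estimate as the entire target parameter. Part (i) shows that the parametric threshold cost holds, up to logarithms, only in the two stated regions.
\end{remark}

\begin{remark}[The role of covariate shift]\label{rem:knownQ}
If $Q$ is known to be $N(0,I_p)$ and $h=0$, then $\tau$ can be estimated with squared error $O\{1/m+(\bar s^2\wedge p)/n^2\}$; see Supplement \ref{app:cor}. The additional cost in Theorem \ref{thm:lower} is thus due to the unknown $Q$. A mild shift suffices. In our constructions, the density ratio of $Q$ to $N(0,I_p)$ stays within an arbitrarily small fixed distance of one.
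\end{remark}

\subsection{Testing Alignment}
The same rate determines whether misalignment can be detected.

\begin{corollary}[Separation Rate for Alignment]\label{cor:test}
Assume A1--A3 with $K_s=K$. Consider testing $\tau=\tau^s$ against $\|\tau-\tau^s\|\ge\Gamma$ over $\Theta(s_1,0)$. If $\Gamma^2\ge CR(\bar s)$, some test has worst-case error probabilities summing to at most $1/4$. If $\Gamma^2\le cR(s_1)$, this sum is at least $1/2$ for every test.
\end{corollary}
\begin{proof}See Supplement \ref{app:cor}.\end{proof}

\section{Illustration of the Rates}\label{sec:ill}
Let $p=n^{1+x}$, $s_1=n^{1-y}$ and $m=n^z$, with $x,y>0$ and $0<z\le1-y$. The two theorems give
\[
-\frac{\log\mathfrak M(0)}{\log n}\longrightarrow\max_{d\ge0}\min\{z-dx,\ (Kd+1)y\}.
\]
As a function of $z$, the limit is a staircase whose pieces alternate between slope one and slope zero. On the plateau
\[
dx+(Kd+1)y\le z\le(d+1)x+(Kd+1)y,
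\]
the target sample grows by a factor $p/n$ with no gain in the exponent. The number of plateaus is unbounded as $x,y\to0$.

Table \ref{tab} evaluates one case. Increasing $K$ adds unknown thresholds, yet it reduces their total error by a power of $n$.

\begin{table}[H]
\centering
\caption{Squared threshold error, up to logarithms, for $p=n^{1.1}$, $s_1=m=n^{0.9}$ and $h=0$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Optimal degree $d$ & Order\\
\midrule
Upper bound in \eqref{eq:known} & & $n^{-0.1}$\\
Minimax rate, $K=2$ & 3 & $n^{-0.6}$\\
Minimax rate, $3\le K\le6$ & 2 & $n^{-0.7}$\\
Minimax rate, $K\ge7$ & 1 & $n^{-0.8}$\\
Lower bound in \eqref{eq:known} & & $n^{-0.9}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
The rate reflects a trade-off between variance and approximation order. Each additional degree in the estimating equation multiplies the variance by $p/n$. It also supplies one free coefficient per category, and these remove $K$ further orders of bias. Theorem \ref{thm:lower} shows that no estimator achieves a better trade-off.

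The lower bound holds for every $h$ and for any class of source designs containing $N(0,I_p)$. It also holds for a probit target link; see Supplement \ref{app:probit}. The matching upper bound requires the standard Gaussian source design, the logistic target link and $h^2\lesssim R(\bar s)$. We do not determine the rate for larger $h$, or in general for an unknown source design. The estimator uses the value of $s_1$, and the forms $\hat A_l$ needed when $p>n$ and $\bar s\ll m$ are computed by exhaustive search. A logarithmic gap remains on the boundaries excluded by \eqref{eq:sep}.

\clearpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\appendix
\numberwithin{equation}{section}

Throughout, $D=\lceil1/\alpha\rceil$. By A3, $(\bar s/n)^D\le1/n$, and so
\begin{equation}\label{eq:D}
B_D(\bar s)\le1/n\le V_0.
\end{equation}
Since $V_d$ is nondecreasing, restricting the infimum in $R(x)$ to $d\le D$ changes it by at most a factor of two for $x\le\bar s$. We therefore take $d\le D$, and constants may depend on $d$.

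\section{Proof of Lemma \ref{lem:HP}}\label{app:HP}
We first clear the logistic denominators, a device also used in measurement-error models \citep{huang2001}. Put $\Pi(z)=\prod_{j<K}(1+e^{-\tau_j}z)$. With $z=e^\eta$, the functions $\pi_y(\eta;\tau)$ span the same space as $1$ and $(1+e^{-\tau_j}z)^{-1}$, $j<K$. The latter are linearly independent because their poles are distinct. Hence the $K$ functions $\Pi(e^\eta)\pi_y(\eta;\tau)$ form a basis of the span of $1,e^\eta,\ldots,e^{(K-1)\eta}$.

For a nonzero tuple $(P_y)$ of polynomials of degree at most $d$, it follows that
\[
\Pi(e^{a+w})\sum_yP_y(w)\pi_y(a+w;\tau)=\sum_{i=0}^{K-1}\tilde P_i(w)e^{iw},
\]
where the $\tilde P_i$ have degree at most $d$ and are not all zero. The right side is a nonzero solution of the differential equation $\prod_{i=0}^{K-1}(\partial_w-i)^{d+1}f=0$, which has order $M$. Its first $M$ Taylor coefficients at zero cannot all vanish. Thus the linear map from $(P_y)$ to the first $M$ Taylor coefficients of $\sum_yP_y\pi_y$ is injective. Both spaces have dimension $M$, so the map is bijective. Its matrix is continuous in $(a,\tau)$, which proves (i).

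The $K-1$ vectors $(P_{l,y}(0))_y$, $N\le l<M$, are orthogonal to $\pi=(\pi_y(a;\tau))_y$, because $\Lambda_l(0)=0$. They are also linearly independent. Indeed, suppose that a combination $(P_y)$ of the corresponding tuples has $P_y(0)=0$ for all $y$. If $d=0$, the combination is zero. If $d\ge1$, the polynomials $P_y(w)/w$ have degree at most $d-1$ and $\sum_y\{P_y(w)/w\}\pi_y(a+w;\tau)=O(w^{Kd})$. Injectivity at degree $d-1$ again shows that the combination is zero.

These vectors therefore span the orthogonal complement of $\pi$. If $Jx=0$, then $(\nabla_\tau\pi_y^\top x)_y$ is a multiple of $\pi$. Its entries sum to zero, so it vanishes. Its partial sums are $F'(\tau_j-a)x_j$, which gives $x=0$ and proves (ii).\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Choose the degree as follows. If $p\le n$, take $d=D$. If $n<p\le n^2$, take $d\le D$ minimizing $V_d+B_d(\bar s)$. If $p>n^2$, then $V_1>1$, and we take $d=0$. In each case $V_d+B_d(\bar s)\le2R(\bar s)$. Put $L=1$ if $d=0$, and $L=N\vee D$ otherwise.

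Since $R(\bar s)\ge1/m$ and $\mathcal T_K$ is bounded, we may assume that $m$ exceeds a large constant. The source and target folds then have sizes of order $n$ and $m$. We will use the inequalities
\begin{equation}\label{eq:absorb}
1/n\le V_0,\qquad\bar s^2/n^2\le B_0(\bar s),\qquad p/n^2\le V_1.
\end{equation}

\subsection{The Source Step}\label{app:source}
We identify the scale of $\beta_s$ from moments, following the approach of \citet{chen2024}. Define
\[
q(\theta,x)=\E F_s(x-\sqrt\theta Z),\qquad\kappa(\theta,x)=\E f_s(x-\sqrt\theta Z).
\]
At the true value $(\theta,x)=(\|\beta_s\|^2,\tau_1^s)$, Gaussian integration by parts gives
\[
\gamma:=\E X^s\ind\{Y^s>1\}=\kappa\beta_s,\qquad\|\gamma\|^2=\theta\kappa^2\le1,\qquad\Pp(Y^s=1)=q.
\]

The map $(\theta,x)\mapsto(\theta\kappa^2,q)$ has a Lipschitz inverse on the image of $[0,b_0^2]\times[-T,T]$. To see this, note that $q_x=\kappa>0$, so $(\theta,q)$ are $C^1$ coordinates. We have $q_\theta=\kappa_x/2$ and $\kappa_\theta=\kappa_{xx}/2$. With $q$ held fixed, this gives
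\[
\frac{d(\theta\kappa^2)}{d\theta}=\kappa^2\{1+\theta\,\partial_x^2\log\kappa\}=\kappa^2\Var(Z\mid\sqrt\theta Z+\varepsilon_s=x)>0,
\]
where $\varepsilon_s\sim f_s$ is independent of $Z$. The derivative is continuous, so it is bounded below on compact rectangles in $(\theta,q)$. This proves the claim.

Let $\bar\gamma,\bar\gamma'$ be the averages from the first two folds. Each fold average has covariance at most $CI_p/n$, and its coordinates are sub-Gaussian with variance proxy $C/n$. Obtain $\hat\gamma$ by keeping the $s_1$ largest entries of $\bar\gamma$ in absolute value and projecting onto the unit ball. Then $\|\hat\gamma-\gamma\|\le C\sqrt{s_1}\|\bar\gamma-\gamma\|_\infty$, so $\E\|\hat\gamma-\gamma\|^{2k}\le C(\bar s/n)^k$ for each fixed $k$.

If $\bar s^2\le p$, estimate $\|\gamma\|^2$ by $2\hat\gamma^\top\bar\gamma'-\|\hat\gamma\|^2$, whose error is $2\hat\gamma^\top(\bar\gamma'-\gamma)-\|\hat\gamma-\gamma\|^2$. Otherwise use $\bar\gamma^\top\bar\gamma'$, which is unbiased with variance at most $C(1/n+p/n^2)$. Estimate $q$ by its frequency in the first fold. Choose $(\hat\theta,\hat\tau^s_1)\in[0,b_0^2]\times[-T,T]$ whose image is closest to these two estimates, and put $\hat\kappa=\kappa(\hat\theta,\hat\tau_1^s)$. Then $c\le\hat\kappa\le C$, and by \eqref{eq:absorb},
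\begin{equation}\label{eq:scale}
\E\{(\hat\theta-\theta)^2+(\hat\tau_1^s-\tau_1^s)^2+(\hat\kappa-\kappa)^2\}\le C\Big(\frac1n+\frac{\bar s^2\wedge p}{n^2}\Big)\le CR(\bar s).
\end{equation}

Put $v=(\gamma-\hat\gamma)/\hat\kappa$ and $\Delta=\beta_t-(\kappa/\hat\kappa)\beta_s$. Then $\beta_t=\hat\beta+v+\Delta$, $\|v\|_0\le2s_1$, $\|v\|\vee\|\hat\beta\|\le C$, and
\begin{equation}\label{eq:v}
\E\|v\|^{2k}\le C(\bar s/n)^k,\qquad\E\|\Delta\|^2\le C\{R(\bar s)+h^2\}.
\end{equation}
From now on we condition on the first two source folds. The vectors $\tilde v_j$ are then i.i.d.\ with mean $v$ and covariance $\Xi\preceq CI_p/n$.

Choose the constant $U$ so that $Q(|\hat\beta^\top X|\le U)\ge1/2$ for every $Q$ in A2. The selection step fails with probability at most $e^{-cm}$, which contributes $O(1/m)$ to the risk. Given success, the retained observations are i.i.d.\ and follow the target model, with $Q$ conditioned on $|\hat\beta^\top X|\le U$. In the rest of this section, $(X,Y)$ has this distribution and $a=\hat\beta^\top X$. We still have $\|X^\top w\|_{\psi_2}\le C\|w\|$ for all $w$. By compactness, $\psi_{y,l}(a,\vartheta)$ and $c_l(a,\vartheta)$ are bounded uniformly over $|a|\le U$ and $\vartheta\in\mathcal T_K$.

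\subsection{Estimation of Multilinear Forms}\label{app:forms}
For a large fixed $C_0$, let $\mathcal C_l$ be the class of forms
\[
A(w_1,\ldots,w_l)=\E\Big[\varphi(X)\prod_{j=1}^lX^\top w_j\Big],
\]
where $|\varphi|\le C_0$ and $X$ is any random vector with $\|X^\top w\|_{\psi_2}\le C_0\|w\|$ for all $w$. Write $A[w]=A(w,\ldots,w)$ and
\[
\|A\|_{\rm sp}=\sup\{|A[w]|:\|w\|\le1,\ \|w\|_0\le2s_1\}.
\]

\begin{lemma}\label{lem:var}
For $A\in\mathcal C_l$, the variable $A(\tilde v_1,\ldots,\tilde v_l)$ has mean $A[v]$. Its variance is at most $C/n$ if $l=1$, and at most $C(1/n+p/n^2)$ if $l\ge2$ and $p\le n^2$.
\end{lemma}
\begin{proof}
The mean follows from independence. With $X'$ an independent copy of $X$, the variance is
\[
\sum_{i=1}^l\binom li\E\big[\varphi(X)\varphi(X')(X^\top v\,X'^\top v)^{l-i}(X^\top\Xi X')^i\big].
\]
The term $i=1$ equals $l\,b^\top\Xi b$ with $b=\E[\varphi(X)(X^\top v)^{l-1}X]$. Every unit projection of $b$ is bounded, so this term is at most $C/n$. For fixed $k\ge2$, conditioning on $X$ gives $\E|X^\top\Xi X'|^k\le C\E\|\Xi X\|^k\le C(\sqrt p/n)^k$. By H\"older's inequality, a term with $i\ge2$ is at most $C(\sqrt p/n)^i\le Cp/n^2$.
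\end{proof}

\begin{lemma}\label{lem:mom}
Suppose that $p\ge m$, and that $A\in\mathcal C_l$ has a known $\varphi$. From $m'$ copies of $X$, one can construct $\hat A\in\mathcal C_l$ with $\E\|\hat A-A\|_{\rm sp}^2\le C(1\wedge\bar s/m)$.
\end{lemma}
\begin{proof}
All members of $\mathcal C_l$ have $\|A\|_{\rm sp}\le C$. If $m\lesssim\bar s$, take $\hat A=0$. Otherwise we use the median of means over a net \citep[see][]{lugosi2019}.

For each support of size $2s_1\wedge p$, take a net of its unit sphere with a small constant radius. The union $\mathcal N$ has at most $e^{C\bar s}$ points. By polarization, $w\mapsto A'[w]$ is $C\|A'\|_{\rm sp}$-Lipschitz on each such sphere for every symmetric form $A'$. Hence $\|A'\|_{\rm sp}\le2\max_{w\in\mathcal N}|A'[w]|$.

Divide the sample into $\lceil C_1\bar s\rceil$ blocks, and let $\mu(w)$ be the median of the block averages of $\varphi(X)(X^\top w)^l$. For large $C_1$, the inequalities of Chebyshev and Hoeffding and a union bound give
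\[
\max_{w\in\mathcal N}|\mu(w)-A[w]|\le C\sqrt{\bar s/m}
\]
except with probability $e^{-\bar s}\le1/m$. Let $\hat A$ minimize $\max_{\mathcal N}|\mu(w)-A'[w]|$ over a fixed finite subset of $\mathcal C_l$ that is $m^{-1/2}$-dense for $\|\cdot\|_{\rm sp}$. Then $\|\hat A-A\|_{\rm sp}\le C\sqrt{\bar s/m}$ on the above event, and $\|\hat A-A\|_{\rm sp}\le C$ always.
\end{proof}

In a correction step, let $A_l$ be the vector-valued form with $\varphi(X)=c_l(a,\vartheta)$. If $p>n$, define $\hat A_l$ by applying Lemma \ref{lem:mom} to each coordinate on the current target fold. If $p\le n$, put $\hat A_l=0$.

\subsection{Error Bounds for the Correction Step}
Condition also on all folds used before the current step, so that $\vartheta$ is fixed. Put $e=\|\vartheta-\tau\|$ and
\[
\bar H=\E\psi_Y(X^\top v;a,\vartheta)-\sum_{l=N}^LA_l[v],\qquad\xi=H-\bar H.
\]

We first bound the bias. Write $w=X^\top v$. The derivatives of $F$ are bounded, so
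\[
\pi_y(\beta_t^\top X;\tau)=\pi_y(a+w;\vartheta)+\nabla_\tau\pi_y(a;\vartheta)^\top(\tau-\vartheta)+O(|X^\top\Delta|+e^2+|w|e).
\]
Also $\psi_y(w;a,\vartheta)=\psi_y(0;a,\vartheta)+O\{|w|(1+|w|)^d\}$. The remainder in \eqref{eq:psi} is uniformly $O(|w|^{L+1})$ on all of $\R$. This follows from Taylor's theorem for $|w|\le1$ and from $d\le L$ for $|w|>1$. Multiply the last display by $\psi_y(w;a,\vartheta)$, sum over $y$, and apply both identities in \eqref{eq:psi}. Taking expectations over $X$ yields
\begin{equation}\label{eq:bias}
\|\bar H-(\tau-\vartheta)\|\le C(e^2+\|v\|e+\|\Delta\|+\|v\|^{L+1}).
\end{equation}

The noise $\xi$ is the sum of three parts.
\begin{enumerate}[label=(\alph*)]
\item The first is the deviation of the target average in $H$ from its mean given the $\tilde v_j$. Its conditional second moment is at most $Cm^{-1}\sum_{l\le d}\prod_{j\le l}\|\tilde v_j\|^2$. Since $\E\|\tilde v_j\|^2\le C(1\vee p/n)$, its second moment is at most $CV_d$.
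\item The second comes from evaluating forms at the $\tilde v_j$ instead of $v$. The forms are the $\hat A_l$ and those with $\varphi(X)=\E\{\psi_{Y,l}(a,\vartheta)\mid X\}$, $1\le l\le d$. Their coordinates belong to $\mathcal C_l$ and are independent of the $\tilde v_j$. If $d=0$, only $l=1$ occurs. If $d\ge1$, then $p\le n^2$. Lemma \ref{lem:var} and \eqref{eq:absorb} bound the second moment by $CV_d$ in both cases.
\item The third is $\sum_{l=N}^L(A_l-\hat A_l)[v]$, with norm at most $C\|v\|^N\max_l\|\hat A_l-A_l\|_{\rm sp}$, the maximum also running over coordinates. If $p>n$, Lemma \ref{lem:mom} and \eqref{eq:v} bound its unconditional second moment by $CB_d(\bar s)$. If $p\le n$, then $N\ge D$ and the bound is $C/n$.
\end{enumerate}
Hence $\E\|\xi\|^2\le CR(\bar s)$ unconditionally.

\begin{proof}[Completion of the proof of Theorem \ref{thm:upper}]
Let $e_k$ be the error after $k$ corrections, and let $\xi_k$ be the noise in the $k$th correction. In the initial step, the averaged estimating function has slope at most $-c$ on $[-T,T]$. At $\tau_j$, it has mean $O(\|v\|+\|\Delta\|)$ and variance $O(1/m)$. Projection onto the convex set $\mathcal T_K$ does not increase the error. Thus $e_0\le C(\|v\|+\|\Delta\|+\|\xi_0\|)$ with $\E\|\xi_0\|^2\le C/m$.

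Put $\zeta=\|\Delta\|+\|v\|^{L+1}+\sum_{k=0}^D\|\xi_k\|$. By \eqref{eq:bias},
\[
e_k\le C(e_{k-1}^2+\|v\|e_{k-1}+\zeta).
\]
We show by induction that $e_k\le C(\|v\|^{k+1}+\zeta)$. This holds for $k=0$. Let $k\ge1$. If $\zeta\ge\|v\|^k$, then $e_{k-1}\le C\zeta$, and boundedness of $e_{k-1}$ and $\|v\|$ gives $e_k\le C\zeta$. Otherwise $e_{k-1}\le C\|v\|^k$, and the claim follows from $2k\ge k+1$.

Finally, $\E\|v\|^{2(D+1)}\le C/n$. Likewise $\E\|v\|^{2(L+1)}$ is at most $C/n$ if $d\ge1$, and at most $CB_0(\bar s)$ if $d=0$. Together with \eqref{eq:v}, this gives $\E e_D^2\le C\{R(\bar s)+h^2\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The main step is the following bound.

\begin{proposition}\label{prop:lower}
Assume A1--A3 and $p\ge n$. For $0\le d\le D$ and $1\le\lambda\le\log p$,
\[
\mathfrak M(0)\ge c\min\{B_d(s_1\lambda),\ e^{-3N\lambda}V_{d+1}\}.
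\]
\end{proposition}

We perturb the target design along a hidden direction, as in the moment-matching constructions of \citet{dks2017}. Two further difficulties arise here. The labels are observed, so moments must be matched within every category. In addition, both samples carry information about the hidden direction under both hypotheses.

\subsection{Matching Moments Within Every Category}
Fix an interior point $\tau^0$ of $\mathcal T_K$.

\begin{lemma}\label{lem:match}
For all sufficiently small $r,\epsilon>0$, there are $\tau'\in\mathcal T_K$ and $\omega:\R\to\R$ with $\|\tau'-\tau^0\|\asymp\epsilon r^N$ and $\|\omega\|_\infty\le C\epsilon$ such that the functions
\[
G_y(z)=\{1+\omega(z)\}\pi_y(rz;\tau^0)-\pi_y(rz;\tau'),\qquad y\in[K],
\]
satisfy $\|G_y\|_\infty\le C\epsilon$ and
\begin{equation}\label{eq:moments}
\E Z^lG_y(Z)=0\quad(0\le l\le d),\qquad|\E Z^lG_y(Z)|\le C\epsilon r^{N-l}\quad(0\le l\le N).
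\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:HP} at $(a,\tau)=(0,\tau^0)$, and define the smooth functions
\[
b_l(\tau,r)=\E\sum_yP_{l,y}(rZ)\{\pi_y(rZ;\tau)-\pi_y(rZ;\tau^0)\},\qquad0\le l<M.
\]
They vanish at $\tau=\tau^0$. The map $(\tau,r)\mapsto(b_N,\ldots,b_{M-1},r)$ has the invertible Jacobian $\operatorname{diag}(J,1)$ at $(\tau^0,0)$. It is therefore a bi-Lipschitz bijection between neighborhoods of $(\tau^0,0)$ and of the origin. Choose $\tau'$ with
\[
b_N(\tau',r)=\epsilon r^N,\qquad b_l(\tau',r)=0\quad(N<l<M).
\]
Then $\|\tau'-\tau^0\|\asymp\epsilon r^N$, and $|b_l(\tau',r)|\le C\epsilon r^N$ for all $l$.

Let $\omega$ be a polynomial of degree less than $M$ on $[-1,1]$ and zero elsewhere, determined by
\begin{equation}\label{eq:omega}
\E[\omega(Z)\,r^{-l}\Lambda_l(rZ)]=r^{-l}b_l(\tau',r),\qquad0\le l<M.
\end{equation}
On $[-1,1]$ we have $r^{-l}\Lambda_l(rz)=z^l+O(r^{M-l})$. As $r\to0$, the matrix of this linear system converges to the positive definite matrix $(\E Z^{i+l}\ind\{|Z|\le1\})_{0\le i,l<M}$. The right sides are $O(\epsilon)$, because they vanish for $l>N$. So a solution exists and $\|\omega\|_\infty\le C\epsilon$. The bound on $\|G_y\|_\infty$ follows.

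Equation \eqref{eq:omega} states that $\E\sum_yP_{l,y}(rZ)G_y(Z)=0$ for every $l<M$. The tuples $(P_{l,y})_y$ span all tuples of degree at most $d$, which gives the first part of \eqref{eq:moments}.

Equation \eqref{eq:omega} also gives $\E Z^l\omega(Z)=O(\epsilon r^{N-l})$ for $l\le N$. Expanding $\pi_y(rz;\tau^0)$ in $rz$ to order $N-l$, we obtain
\[
|\E Z^l\omega(Z)\pi_y(rZ;\tau^0)|\le C\sum_{i=0}^{N-l}r^i\,\epsilon r^{N-l-i}\le C\epsilon r^{N-l}.
\]
The rest of $G_y$ is uniformly $O(\epsilon r^N)$. This proves the second part.
\end{proof}

\subsection{The Overlap of Two Posterior Draws}
Take $s_1$ disjoint blocks of $\lfloor p/s_1\rfloor$ coordinates. Choose one coordinate uniformly and independently from each block. Let $u$ equal $s_1^{-1/2}$ on the chosen coordinates and zero elsewhere. For two such vectors, write $\rho=u^\top u'\in[0,1]$.

Bounding an overlap through a second moment is a familiar idea in planted models \citep{banks2018}. The version below allows that second moment to be exponentially large.

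\begin{lemma}\label{lem:overlap}
Suppose that, given $u$, the data have density $\mathcal L_u$ with respect to a probability measure $\Pp_*$. Suppose also that $\E_*\mathcal L_u\mathcal L_{u'}\le e^{\lambda s_1\rho}$ for some $\lambda\ge1$ and all $u,u'$. Draw the data from the prior mixture, and then draw $u,u'$ independently from the posterior. For each fixed $l\ge1$,
\[
\E\rho^l\le C\big\{e^{-\lambda}/s_1+(e^{3\lambda}s_1/p)^l\big\}.
\]
\end{lemma}
\begin{proof}
Put $S=s_1\rho$ and $\nu=e^{3\lambda}s_1^2/p$. For two independent prior draws, $S$ is binomial with $s_1$ trials and success probability at most $2s_1/p$. Hence $\E_{\rm prior}e^{3\lambda S}\le e^{2\nu}$.

Let $\bar{\mathcal L}$ be the prior average of $\mathcal L_u$, and let $\mu_j\in[0,1]$ be the posterior probability that $S\ge j$. By Cauchy--Schwarz and Bayes' formula,
\[
\Pp(S\ge j)^2=(\E_*\bar{\mathcal L}\mu_j)^2\le\E_*\bar{\mathcal L}^2\mu_j\le\E_{\rm prior}\big[e^{\lambda S}\ind\{S\ge j\}\big]\le e^{2\nu-2\lambda j}.
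\]
Thus $\Pp(S\ge j)\le1\wedge e^{\nu-\lambda j}$. Summing over integers $j\ge1$ gives $\E S^l\le Ce^{-\lambda}$ if $\nu\le1$, and $\E S^l\le C\nu^l$ if $\nu>1$. Divide by $s_1^l$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
Choose a small constant $c_1$, then a small constant $c_2$, and set
\begin{equation}\label{eq:choice}
r^2=c_1\frac{s_1\lambda}{n},\qquad\epsilon^2=c_2\min\Big\{1,\ \frac{s_1\lambda}{m},\ e^{-3N\lambda}r^{-2N}V_{d+1}\Big\}.
\end{equation}
By A3, $r^2\le c_1n^{-\alpha}$. Take $\tau',\omega,G_y$ from Lemma \ref{lem:match}.

\subsubsection{The Two Hypotheses}
Under both hypotheses, draw $u$ as above, put $\beta_s=\beta_t=ru$, and use the same fixed $\tau^s$. The target models are
\begin{align*}
\mathcal H_0&:\quad\tau=\tau',\qquad Q=N(0,I_p),\\
\mathcal H_1&:\quad\tau=\tau^0,\qquad dQ/dN(0,I_p)(x)=1+\omega(u^\top x).
\end{align*}
The second $Q$ is a probability measure because $\omega=\sum_yG_y$ has Gaussian mean zero. Under it, $u^\top X$ is independent of the orthogonal component of $X$, which remains standard Gaussian. The cumulant generating function of $u^\top X$ is
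\[
t^2/2+\log\{1+\E\omega(Z+t)\}.
\]
Differentiating the Gaussian density shows that $\E\omega(Z+t)$ and its first two derivatives are $O(\epsilon)$ uniformly in $t$. So $u^\top X$ has mean $O(\epsilon)$, and its variance and variance proxy are $1+O(\epsilon)$. For small $c_1,c_2$, both hypotheses are supported on $\Theta(s_1,0)$.

Write $z=u^\top x$. With respect to the product of $N(0,I_p)$ and counting measure, a target observation has density $\pi_y(rz;\tau')$ under $\mathcal H_0$ and $\pi_y(rz;\tau')+G_y(z)$ under $\mathcal H_1$.

\subsubsection{Separating the Common Component}
Put $q_y=\pi_y(0;\tau')\ge c$. Fix $w_0>0$ so that $\pi_y(w;\tau)\ge\frac34\pi_y(0;\tau)$ for all $|w|\le w_0$, $y\in[K]$ and $\tau\in\mathcal T_K$. In both target densities, replace $\pi_y(rz;\tau')$ by
\[
\tilde\pi_y(z)=\pi_y(rz\ind\{|rz|\le w_0\};\tau').
\]
The modified densities are mixtures of probability densities:
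\[
\tilde\pi_y=\tfrac12(2\tilde\pi_y-q_y)+\tfrac12q_y,\qquad
\tilde\pi_y+G_y=\tfrac12(2\tilde\pi_y-q_y)+\tfrac12(q_y+2G_y).
\]
For small $c_1$, the modification changes each sample distribution in total variation by at most
\[
m\Pp(|Z|>w_0/r)\le2n\exp\{-w_0^2n^\alpha/(2c_1)\}\le1/8.
\]

Using fair coins, the modified data can be generated from three samples that are independent given $u$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the $n$ source observations;
\item $m$ observations with density $2\tilde\pi_y(z)-q_y$;
\item $m$ observations with density $q_y$ under $\mathcal H_0$ and $q_y+2G_y(z)$ under $\mathcal H_1$.
\end{enumerate}
The mechanism depends on neither $u$ nor the hypothesis. Let $\Pp_0,\Pp_1$ be the joint distributions of the three samples, averaged over $u$. It suffices to bound $\KL(\Pp_1,\Pp_0)$. Samples (i) and (ii) have the same joint distribution under both measures. Under $\Pp_0$, sample (iii) is i.i.d.\ and independent of them.

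\subsubsection{Bounding the Divergence}
Each observation has a density of the form $g_y(u^\top x)$ with $\bar g_y=\E g_y(Z)\ge c$. Let $\hat g_{y,l}$ be the coefficients of $g_y$ in the orthonormal Hermite basis. By Mehler's formula, the likelihood ratios at $u$ and $u'$ relative to the density $\bar g_y$ have inner product
\begin{equation}\label{eq:mehler}
1+\sum_{l\ge1}\rho^l\sum_y\hat g_{y,l}^2/\bar g_y\le1+C\rho\sum_y\Var g_y(Z).
\end{equation}
In samples (i) and (ii), $|g_y(z)-g_y(0)|\le Cr|z|$, so the variances are $O(r^2)$. In sample (iii) under $\mathcal H_1$, they are $O(\epsilon^2)$. For any subset of the observations, the inner product is thus at most
\[
\exp[C\{(n+m)r^2+m\epsilon^2\}\rho]\le e^{\lambda s_1\rho},
\]
by \eqref{eq:choice}. Hence Lemma \ref{lem:overlap} applies under $\Pp_1$ to every such subset.

Apply the chain rule to $\KL(\Pp_1,\Pp_0)$, revealing samples (i) and (ii) first. They contribute zero. Under $\Pp_1$, the conditional density of the $i$th observation in (iii) is the posterior average of $q_y+2G_y(u^\top x)$ given all earlier observations. Its Kullback--Leibler divergence from $q_y$ is at most its $\chi^2$-divergence. By the left side of \eqref{eq:mehler}, the latter is the expectation, over two independent posterior draws, of
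\[
4\sum_{l\ge1}\rho^l\sum_y\hat G_{y,l}^2/q_y\le C\epsilon^2\sum_{l=d+1}^Nr^{2(N-l)}\rho^l .
\]
Here we used \eqref{eq:moments} for $l<N$, and Parseval's identity with $\|G_y\|_\infty\le C\epsilon$ for $l\ge N$.

Now apply Lemma \ref{lem:overlap} and sum over $i\in[m]$. Since $s_1/(pr^2)\le n/(c_1p)$ and $n\le p$,
\[
\KL(\Pp_1,\Pp_0)\le Cm\epsilon^2\Big\{\frac{e^{-\lambda}}{s_1}+r^{2N}e^{3N\lambda}\Big(\frac np\Big)^{d+1}\Big\}\le Cc_2(\lambda e^{-\lambda}+1),
\]
where $C$ may depend on $c_1$ but not on $c_2$. For small $c_2$, Pinsker's inequality bounds the total variation distance between $\Pp_0$ and $\Pp_1$ by $1/4$.

The two original mixtures are therefore within total variation distance $1/2$. Le Cam's inequality gives $\mathfrak M(0)\ge c\|\tau'-\tau^0\|^2\ge c\epsilon^2r^{2N}$. Substituting \eqref{eq:choice} completes the proof.\qed

\subsection{Combining the Lower Bounds}
Since $\mathfrak M(h)\ge\mathfrak M(0)$, we may take $h=0$. With zero coefficients and Gaussian $Q$, consider $\tau^0$ and a threshold vector at distance $c/\sqrt m$ from it. The sample distributions have small Kullback--Leibler divergence, so $\mathfrak M(0)\ge cV_0$, as in \citet{fu2026}. If $p\le n$, then $R(\bar s)\le2V_0$ by \eqref{eq:D}, and the theorem follows.

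Let $p>n$. For $x\in\{s_1,\bar s\}$, let $d$ be the least nonnegative integer with $B_d(x)\le V_{d+1}$. Then $d\le D$ by \eqref{eq:D}. It suffices to bound $\mathfrak M(0)$ below by both $cB_d(x)$ and $cV_d$. The second bound is already proved if $d=0$.

For $x=s_1$, use Proposition \ref{prop:lower} with $\lambda=1$. At degree $d$ it gives $cB_d(s_1)$. If $d\ge1$, then $B_{d-1}(s_1)>V_d$, so at degree $d-1$ it gives $cV_d$.

For $x=\bar s$, assume \eqref{eq:sep}, so that $V_{d+1}\ge p^\delta B_d(\bar s)$. Take $\lambda=1\vee\{\delta\log p/(3N)\}$. Then $e^{-3N\lambda}\ge cp^{-\delta}$ and $B_d(s_1\lambda)\ge cB_d(\bar s)$, and the proposition gives $cB_d(\bar s)$. If $d\ge1$, then \eqref{eq:sep} also gives
\[
B_{d-1}(s_1)\ge(\log p)^{-N}B_{d-1}(\bar s)\ge(\log p)^{-N}p^\delta V_d\ge cV_d.
\]
The proposition at degree $d-1$ with $\lambda=1$ gives $cV_d$.\qed

\section{Proofs of the Corollaries and an Extension}

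\subsection{Proofs of Corollaries \ref{cor:ends} and \ref{cor:test} and Remark \ref{rem:knownQ}}\label{app:cor}
For Corollary \ref{cor:ends}(i), note that $mB_0(x)=x(x\wedge m)/n$. The upper bounds follow by taking $d=D$ or $d=0$. The converse follows from $R(s_1)\ge B_0(s_1)\wedge V_1$.

In the first case of (ii), $d=0$ gives the upper bound. If $p\le n$, then $\bar s/n\le1/m$ and the lower bound is immediate. If $p>n$, then $V_1/B_0(\bar s)=p/(m\bar s)\ge p^\delta$. The ratio $B_d(\bar s)/V_{d+1}$ decreases in $d$, so \eqref{eq:sep} holds and $R(\bar s)\asymp1/m+\bar s/n$. In the second case, take $d=0$ if $\bar s=o(m)$ and $d=1$ if $p=o(m\bar s)$.

For Corollary \ref{cor:test}, take $\tau^s=\tau^0$ in Supplement \ref{app:lower}. Each pair of hypotheses used there consists of an aligned and a misaligned model, at total variation distance at most $1/2$. One such pair has squared separation at least $cR(s_1)$, which proves the lower bound. For the upper bound, repeat Supplement \ref{app:source} with $\ind\{Y^s>j\}$ for each $j$. By \eqref{eq:scale}, $\E\|\hat\tau^s-\tau^s\|^2\le CR(\bar s)$. Reject when $\|\hat\tau-\hat\tau^s\|\ge\Gamma/2$, and apply Theorem \ref{thm:upper} and Markov's inequality.

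In Remark \ref{rem:knownQ}, we have $\Pp(Y\le j)=\E F(\tau_j-\sqrt\theta Z)$. On the compact parameter range, this is Lipschitz in $\theta$, and its derivative in $\tau_j$ is bounded below. Inverting it over $[-T,T]$ at $\hat\theta$ and the target frequency gives the stated bound, by \eqref{eq:scale}.\qed

\subsection{The Lower Bound for a Probit Target}\label{app:probit}
Let $F$ be the standard normal distribution function. Supplement \ref{app:lower} uses only that $F$ is smooth with $F'>0$ and bounded derivatives, together with Lemma \ref{lem:HP} at the single point $(0,\tau^0)$. It suffices to find an interior $\tau^0$ at which the lemma holds for all $d\le D$.

Suppose that $P_0(w)+\sum_{j<K}P_j(w)F(\tau_j-w)\equiv0$ for polynomials of degree at most $d$. After $d+1$ differentiations, $P_0$ disappears and the $j$th summand becomes a polynomial times $e^{\tau_jw-w^2/2}$. The $\tau_j$ are distinct, so each of these terms vanishes. Thus $P_j(w)F(\tau_j-w)$ is a polynomial that tends to zero as $w\to\infty$, and all $P_j$ are zero.

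The analytic functions $w^l\pi_y(w;\tau)$, $l\le d$, $y\in[K]$, are therefore linearly independent, and their Wronskian has isolated zeros. Fix an interior $\tau$, and choose a small $a$ that avoids these zeros for all $d\le D$. Shifting every threshold by $-a$ gives an interior $\tau^0$ at which Lemma \ref{lem:HP}(i) holds at the origin. Part (ii) follows from part (i) as in Supplement \ref{app:HP}. Hence Theorem \ref{thm:lower} holds for the probit target link.\qed

\end{document}
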